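# Stroke limits of compliant wrists for position-force tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much compliance a manipulator needs to track motion-force profiles against a stiff environment with limited feedback gains. We first consider fully actuated manipulators with any number of flat, frictionless contacts, each cushioned by a massless gas spring or a similar hardening spring. One controller, without switching or force sensing, is shown to track globally and exponentially every profile that satisfies two explicit rate bounds. The gains, the spring stroke and the convergence rate do not depend on the wall stiffness or the force level. For one degree of freedom, a rigid wall, and speed and force-rate bounds set by one length scale, this stroke is optimal up to an absolute constant. The lower bound covers nonlinear, dissipative and active wrists, and all gain-limited corrections to the nominal feedforward, provided that neither previews the profile. Finally, we treat profiles that are limited only in force, for massless wrists that respond to their own load. For isotropic linear arms in convex environments with at least two axes, we find the smallest stroke exactly, and an undamped spring attains it in the limit. For a PD-controlled mass and a flat wall, no such wrist improves on the spring by more than a factor of three.

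## 1 Introduction

In teleoperation, assembly and surface finishing, a manipulator repeatedly makes and breaks contact with a stiff environment. Impedance control [2] and hybrid position-force control [3] are well understood in free motion and in sustained contact, where the benefit of added compliance is classical [4]. Much less is known when the reference keeps moving between the two phases.

Heck, Saccon, van de Wouw and Nijmeijer [1] addressed this problem for one degree of freedom (DOF). They proved input-to-state stability (ISS) of a switching controller by a worst-case switching analysis. Their conditions call for an unrealistic amount of controller damping. Motivated by the skin of a finger, they proposed to supply this damping through a compliant wrist. The wrist is analyzed with a reduced model, in which the tip is massless and the wall is able to pull.

This raises a design question that concerns all wrists. A very soft spring always stabilizes the transitions, but it needs a long stroke. How short can the stroke be when the feedback gains are limited, and which wrist achieves it?

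Earlier work does not answer this question. Controllers for rigid contact use specially designed transition phases [5,6] or references extended around planned impacts [7]. Passivity gives convergence of piecewise affine systems [8] and tracking with unilateral springs [9], subject to matrix inequalities that involve the contact stiffness. Recent studies of passive compliance treat sustained contact [10] or impact safety [11]. To our knowledge, no lower bound for tracking that holds for all wrists has been given.

We make three contributions.

1. **A wrist for all force levels.** A gas spring of fixed stroke gives global exponential tracking of rate-limited profiles, with fixed gains, against arbitrarily stiff walls (Theorem 1). This holds for nonlinear manipulators with several flat, frictionless contacts. Without disturbances, the position error and the relative force error both vanish.
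2. **A bound for all wrists.** In one DOF, no wrist with a much shorter stroke can achieve this with the same gain and without preview (Theorem 2 and Corollary 1).
3. **Sharp constants for force-limited profiles.** For massless wrists and linear arms, a spring is optimal in isotropic multi-axis contact (Theorem 3). For a PD-controlled mass and a flat wall, it is optimal within a factor of three (Theorem 4). Wrist damping therefore cannot replace controller damping when the wall only pushes.

Several ingredients come from earlier work. The controller is that of Slotine and Li [12], and the storage function is a shifted energy as in [13]. The gas spring is a logarithmic barrier. Our key inequality is in the spirit of self-concordance [14], and our rate bounds have the form used for control barrier functions [15]. The alternation of pushes and impacts in the lower bounds resembles the non-uniqueness examples of Bressan, Schatzman and Ballard (see [16]). The whirling motion in Theorem 3 is familiar from rotor-stator contact [17]. The sufficiency parts of Theorems 3 and 4 are the circle criterion [18] and planar worst-case switching [1,19].

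Section 2 introduces the model and the controller. Section 3 proves stability, and Section 4 gives an example. Section 5 derives the limits on wrist design, and Section 6 concludes.

## 2 System modeling and controller design

Consider the fully actuated manipulator

$$M(x)\ddot x+C(x,\dot x)\dot x+N(x)=F_c+F_w-\sum_{i=1}^m n_iF_i,\qquad x\in\mathbb R^n. \tag{1}$$

Here $F_c$ is the control force, $F_w$ is a locally bounded disturbance, and $F_i\ge0$ is the force on wall $i$. The functions $M$, $C$ and $N$ are smooth. The matrix $M$ is uniformly positive definite, $M\preceq\bar MI$, and $\dot M-2C$ is skew-symmetric.

The walls are flat in the coordinates $x$, with constant normals $n_i$ that need not be independent. Put $y_i=n_i^Tx-r_i$ with $r_i$ constant. If $y_i\le0$, the gap is $g_i=-y_i$ and $F_i=0$. If $y_i>0$, then $g_i=0$ and

$$y_i=\psi_i(F_i), \tag{2}$$

where $\psi_i$ is the combined deflection of the wrist and the wall. As in the reduced model of [1], the wrist has no mass. We omit the index $i$ when discussing a single contact.

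**Assumption 1.** Each $\psi$ is continuously differentiable on $[0,\infty)$, with $\psi(0)=0$ and $\psi'>0$. For some $F_0>0$, the function $\psi'(F)$ is nonincreasing and $(F+F_0)^2\psi'(F)$ is nondecreasing.

In words, the stiffness grows with the load, but at most quadratically. Define

$$k_0:=1/\psi'(0),\qquad d_0:=F_0/k_0,\qquad \mu:=F_0d_0 .$$

The main example is an isothermal gas spring of stroke $d$,

$$(F+F_0)(d-y)=F_0d,\qquad\text{that is,}\qquad \psi(F)=\frac{dF}{F+F_0}. \tag{3}$$

Assumption 1 implies $\psi(\infty)\ge d_0$, with equality only for (3).

Other examples are polytropic gas springs, linear springs, and the exponential law of soft tissue [20], for which $\psi\propto\ln(1+F/F_0)$. For fixed $F_0$, Assumption 1 is preserved under sums. We may therefore put a wall of any stiffness $k_e$ in series by adding $F/k_e$ to $\psi$. This lowers $k_0$ and raises $d_0$.

The reference $x_d(t)$ has a locally Lipschitz derivative and satisfies $y_{d,i}<\psi_i(\infty)$. It defines the desired gaps $g_{d,i}$ and forces $F_{d,i}$ through the same contact law.

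**Assumption 2.** There is $\alpha_0\ge0$ such that, for each contact and almost all $t$,

$$-\dot g_d\le\alpha_0(g_d+d_0),\qquad \dot F_d\le\alpha_0(F_d+F_0). \tag{4}$$

Only the approach and the build-up of force are restricted. There is no bound on the force, on the speed of release, or on the number and order of contact transitions.

Let $e:=x-x_d$, $s:=\dot e+\alpha e$ and $v_r:=\dot x_d-\alpha e$. With gains $\alpha,b,\kappa>0$, we use

$$F_c=M(x)\dot v_r+C(x,\dot x)v_r+N(x)+\sum_i n_iF_{d,i}-bs-\kappa e. \tag{5}$$

The closed loop is

$$M\dot s+Cs+bs+\kappa e=F_w-\sum_i n_i(F_i-F_{d,i}). \tag{6}$$

## 3 Stability analysis

The stiffness jumps at touchdown and may be unbounded under load. We separate these two difficulties by continuing the contact law into free motion as a gas law. Define

$$Y(P):=\begin{cases}d_0(1-F_0/P),&0<P<F_0,\\ \psi(P-F_0),&P\ge F_0.\end{cases}$$

This is a $C^1$ bijection from $(0,\infty)$ onto $(-\infty,\psi(\infty))$. Its derivative is positive and nonincreasing. Moreover, $P^2Y'(P)$ is nondecreasing and at least $\mu$.

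Put $P:=Y^{-1}(y)$ and $P_d:=Y^{-1}(y_d)$. Then

$$F=P-\min(P,F_0). \tag{7}$$

As a function of $y$, the last term in (7) is nondecreasing, with Lipschitz constant $k_0$. We have $P_d=F_d+F_0$ in contact and $P_d=\mu/(g_d+d_0)$ in free motion. Also, $\dot y_d=0$ almost everywhere on the set $\{y_d=0\}$. Hence (4) gives the single inequality

$$\dot P_d\le\alpha_0P_d. \tag{8}$$

Write $\tilde y:=y-y_d$ and $\tilde P:=P-P_d$, and define

$$D:=\int_{y_d}^{y}\big(Y^{-1}(\eta)-P_d\big)\,d\eta=\int_{P_d}^{P}(p-P_d)Y'(p)\,dp .$$

**Lemma 1.** *Let $h(r):=r-1-\ln r$. Under Assumptions 1 and 2,*

$$\mu\,h(P_d/P)\le D\le\tilde P\tilde y,\qquad \dot D\le\tilde P\dot{\tilde y}+\alpha_0\tilde P\tilde y. \tag{9}$$

**Proof:** The lower bound on $D$ follows from $Y'(p)\ge\mu/p^2$. The upper bound follows from monotonicity of $Y^{-1}$. Differentiation gives

$$\dot D=\tilde P\dot y-\dot P_d\tilde y=\tilde P\dot{\tilde y}+\dot P_d\big(Y'(P_d)\tilde P-\tilde y\big).$$

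The bracket is nonnegative because $Y$ is concave. Since $p^2Y'(p)$ is nondecreasing, we have, for either sign of $\tilde P$,

$$\tilde y=\int_{P_d}^PY'(p)\,dp\ \ge\ P_d^2Y'(P_d)\int_{P_d}^P\frac{dp}{p^2}=\frac{P_d}{P}\,Y'(P_d)\tilde P .$$

Multiplying by $P/P_d$ shows that the bracket is at most $\tilde P\tilde y/P_d$. Now apply (8). □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\alpha>\alpha_0,\qquad \Big\|\sum_i k_{0,i}\,n_in_i^T\Big\|\le\sqrt{\alpha b\kappa}. \tag{10}$$

*Define $W:=\frac12s^TMs+\frac\kappa2|e|^2+\sum_iD_i$ and $\lambda:=\min\{b/(2\bar M),\,\alpha-\alpha_0\}$. Every solution of (1), (2), (5) that starts with $y_i<\psi_i(\infty)$ for all $i$ exists for all $t\ge0$ and satisfies*

$$W(t)\le e^{-\lambda t}W(0)+\frac1{\lambda b}\sup_{[0,t]}|F_w|^2. \tag{11}$$

*Whenever $W\le\mu_i/8$, the force error at contact $i$ satisfies*

$$|F_i-F_{d,i}|\le(F_{d,i}+F_{0,i})\sqrt{8W/\mu_i}. \tag{12}$$

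**Proof:** By (7), $F_i-F_{d,i}=\tilde P_i-\sigma_in_i^Te$ for some $\sigma_i(t)\in[0,k_{0,i}]$. Put $S:=\sum_i\sigma_in_in_i^T$, so that $\|S\|\le\sqrt{\alpha b\kappa}$. From (6), skew-symmetry and $n_i^Ts=\dot{\tilde y}_i+\alpha\tilde y_i$, we obtain

$$\dot W=-b|s|^2-\alpha\kappa|e|^2+s^TSe+s^TF_w+\sum_i\big(\dot D_i-\tilde P_i\dot{\tilde y}_i-\alpha\tilde P_i\tilde y_i\big).$$

By Lemma 1, the sum is at most $-(\alpha-\alpha_0)\sum_iD_i$. Furthermore,

$$s^TSe\le\tfrac b2|s|^2+\tfrac{\alpha\kappa}2|e|^2,\qquad s^TF_w\le\tfrac b4|s|^2+\tfrac1b|F_w|^2 .$$

Hence $\dot W\le-\lambda W+|F_w|^2/b$, which gives (11).

On bounded time intervals, (9) and (11) bound $e$, $s$ and $P_i/P_{d,i}$. The state thus stays in a compact subset of $\{y_i<\psi_i(\infty)\text{ for all }i\}$, where the vector field is locally Lipschitz. Solutions are therefore global.

Finally, $h''(r)=1/r^2$ gives $h(r)\ge(r-1)^2/(2\max\{1,r\}^2)$. If $h(r)\le1/8$, it follows that $|1/r-1|\le\sqrt{8h(r)}$. Take $r=P_d/P$ and use $|F-F_d|\le|\tilde P|$ and $P_d\le F_d+F_0$ to obtain (12). □

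Only the stiffness at zero load enters (10). The stiffness under load may be arbitrarily large. Putting an elastic wall in series preserves (4) and (10), so one design serves every $k_e$, including a rigid wall.

For $F_w=0$, the position, the velocity and the relative error of every contact force converge exponentially. For $F_w\ne0$, (11) is an ISS estimate. For instance, a wrong wall stiffness or location shifts the planned $x_d$ by some $\Delta(t)$. For a single mass with total gains $k_p$ and $k_d$, this acts as $F_w=M\ddot\Delta+k_d\dot\Delta+k_p\Delta$.

## 4 Example with a stiff environment

Take the mass and free-motion gains of [1]: $M=1$ kg, $k_p=4000$ N/m and $k_d=80$ Ns/m. For one DOF, (5) is a PD law with feedforward, where $k_d=b+M\alpha$ and $k_p=\kappa+\alpha b$. In SI units we choose $\alpha=b=40$ and $\kappa=2400$, so that $\sqrt{\alpha b\kappa}>1950$.

Use the gas spring (3) with $d=4$ mm and $F_0=7.6$ N. Then $k_0=1900$ N/m, and (10) holds with $\alpha_0=30\ \mathrm{s}^{-1}$. Assumption 2 allows an approach speed of $0.12$ m/s at the wall and higher speeds farther away. The force may rise at $228$ N/s from zero, and faster under load.

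Theorem 1 gives $\lambda=10\ \mathrm{s}^{-1}$ for every wall stiffness. The wrist never deflects by more than 4 mm. Its stiffness is about $3.8\cdot10^5$ N/m at 100 N and $3.3\cdot10^7$ N/m at 1 kN. For comparison, the rigid manipulator in [1] uses a contact damping gain of 9000 Ns/m for $k_e=10^6$ N/m.

## 5 Limits on compliant manipulator design

We now ask whether a different wrist could work with a much shorter stroke.

### 5.1 Model of an arbitrary wrist

Consider one DOF and a rigid wall. With wrist deflection $w$ and tip gap $g$,

$$M\ddot x=F_c-F,\qquad g=w-x\ge0,\qquad F\ge0,\qquad gF=0. \tag{13}$$

The force $F$ may contain impulses. A *profile* is a pair $g_d,F_d\ge0$ with $g_dF_d=0$. The designer plans a deflection $w_d$ and sets $x_d:=w_d-g_d$.

**Definition 1.** The wrist has *stroke* $d$ if $w,w_d\in[0,d]$ under all loads. The controller has *gain* $\Omega$ if, for a constant $k_f\ge0$,

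$$F_c=M\ddot x_d+F_d+k_f(F_d-F)+Mv,\qquad |v|\le\Omega^2|e|+\Omega|\dot e|. \tag{14}$$

No constitutive law is imposed on the wrist, so it may be hysteretic or actuated. The correction $v$ may be nonlinear or adaptive, and it may switch on contact. A controller that also switches its feedforward term, as in [1], is not of the form (14). Such controllers are considered under sampled sensing in Corollary 2.

**Assumption 3.** For each smooth profile and initial state, the closed loop has a solution on $[0,\infty)$. The planned and actual motions up to time $t$ depend only on the profile up to time $t$.

This absence of preview is natural when the profile comes from a human operator.

### 5.2 Rate-limited profiles

**Theorem 2.** *There are absolute constants $C_0,C_1,\dots$ with the following property. Consider a wrist of stroke $d$ and a controller of gain $\Omega$ that satisfy Assumption 3, and let $a\ge20d$ be positive. Then there is a smooth profile with*

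$$|g_d^{(j)}|\le C_j\Omega^ja,\qquad |F_d^{(j)}|\le C_jM\Omega^{j+2}a,\qquad j\ge0,$$

*for which the solution with $e(0)=-a$ and $\dot e(0)=0$ satisfies $\limsup_{t\to\infty}|g-g_d|\ge0.9a$.*

*The same holds for a wrist with inertia, with $M$ the total mass, under two conditions. Each part of the wrist has a travel of at most $d$ relative to the arm. The controller adds $k_f(F_d-F)-k_pe-k_d\dot e$ to the nominal input, with $0\le k_p\le M\Omega^2$ and $0\le k_d\le M\Omega$.*

The proof is in Appendix A. The reference hovers near the wall and makes a short tap whenever the error is about to be removed. If the arm is too close to the wall, the tap makes it collide. If the arm is too far away, the force feedforward accelerates it. In both cases the error is restored.

Let $\mathcal P(\ell)$ be the set of $C^2$ profiles with

$$|\dot g_d|\le\Omega\ell,\qquad |\dot F_d|\le M\Omega^3\ell .$$

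**Corollary 1.** *There is an absolute constant $c>0$ such that the following hold for (13).*

*i. If $d\ge7\ell$, a gas spring of stroke $d$ and a PD controller of gain $\Omega$ track every profile in $\mathcal P(\ell)$ globally and exponentially.*

*ii. If $d\le c\ell$, then for every wrist of stroke $d$ and every controller of gain $\Omega$ that satisfy Assumption 3, some profile in $\mathcal P(\ell)$ and some initial state give $\limsup|g-g_d|\ge18c\ell$.*

*Both statements remain true if the speed bound is replaced by $|\ddot g_d|\le\Omega^2\ell$.*

**Proof:** For *i*, take $\alpha=\Omega/2$, $b=M\Omega/2$ and $\kappa=3M\Omega^2/4$. Then $v=-\Omega^2e-\Omega\dot e$. Take $k_0=0.4M\Omega^2$, $F_0=k_0d$ and $\alpha_0=0.4\Omega$. Conditions (4) and (10) hold, and Theorem 1 applies to $x_d=\psi(F_d)-g_d$.

Under the acceleration bound, Taylor's formula and $g_d(t+1/\alpha_0)\ge0$ give $-\dot g_d\le\alpha_0(g_d+3.125\,\ell)$. So (4) holds in that case too.

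For *ii*, apply Theorem 2 with $a=\ell/\max\{C_1,C_2\}$ and put $c=1/(20\max\{C_1,C_2\})$. □

The smallest stroke is thus of order $\ell$, whatever the force level. Below $c\ell$, the worst-case error remains of order $\ell$. The constant $c$ from this general argument is very small. The next subsection obtains good constants for linear controllers.

### 5.3 Force-limited profiles

We now drop the rate bounds and require only $|F_d|\le\bar F$.

**Definition 2.** A *load-driven wrist* is any rule $w=\Psi[F]$ that assigns a deflection history to a force history, with $\Psi[0]=0$. It has *rated stroke* $d$ if $|w|\le d$ for all force histories bounded by $\bar F$. In one DOF we also require $w\ge0$.

This includes massless elastic, viscoelastic and hysteretic wrists, and active wrists that sense their own load. A reference is any pair $(x_d,F_d)$ that satisfies the contact conditions with $w_d=\Psi[F_d]$. It is *tracked* if $e\to0$ for every closed-loop solution. Let $d^*$ be the infimum of the rated strokes of wrists for which all references with $|F_d|\le\bar F$ are tracked.

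First let $x\in\mathbb R^n$ with $n\ge2$. The tip $x-w$ lies in a closed convex set $\mathcal C$, and $F$ lies in the outward normal cone of $\mathcal C$ at the tip. The controlled arm is linear and isotropic:

$$e=e_0-\mathcal Gf,\qquad f:=F-F_d. \tag{15}$$

Here $\mathcal G$ acts on each axis through the same stable, strictly proper, real rational transfer function $G(s)$, and $e_0$ is the response to the initial state. The order of $G$ is arbitrary, so the arm may have flexible modes and dynamic force feedback.

**Theorem 3.** *If tracking is required for every closed convex set $\mathcal C$, then*

$$d^*=\bar F\gamma,\qquad \gamma:=\sup_{\omega}\big(-\operatorname{Re}G(i\omega)\big).$$

*Every linear spring with compliance greater than $\gamma$ achieves tracking. Every load-driven wrist with rated stroke less than $\bar F\gamma$ fails when $\mathcal C$ is a sufficiently large ball.*

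**Proof:** Let $w=\chi F$ with $\chi>\gamma$. Monotonicity of the normal cone gives $f^Te\ge\chi|f|^2$. Insert (15), integrate over $[0,T]$, and use causality and Parseval's identity. This gives

$$(\chi-\gamma)\|f\|_{L^2(0,T)}\le\|e_0\|_{L^2}.$$

Hence $f\in L^2$, and (15) implies $e\to0$.

Conversely, let $d<\bar F\gamma$ and choose $\omega$ with $d+\bar F\operatorname{Re}G(i\omega)<0$. Put

$$\nu(t):=(\cos\omega t,\sin\omega t,0,\dots,0),\qquad F:=\bar F\nu,\qquad w:=\Psi[F],\qquad x:=\rho\nu+w .$$

This motion satisfies the contact conditions for the ball of radius $\rho$. Let $e$ be the periodic solution of (15) with $f=F$. Then $|e|=\bar F|G(i\omega)|>0$ and $\nu^Te=-\bar F\operatorname{Re}G(i\omega)$. For $x_d:=x-e$ we obtain

$$|x_d|^2\le\rho^2+2\rho\big(d+\bar F\operatorname{Re}G(i\omega)\big)+\big(d+\bar F|G(i\omega)|\big)^2 .$$

The right-hand side is less than $\rho^2$ for large $\rho$. Thus $(x_d,0)$ is a reference that never touches the wall, while the closed-loop solution $x$ presses on it forever. □

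For PD control, $G(s)=1/(Ms^2+k_ds+k_p)$ with $k_p,k_d>0$, and maximizing over $\omega$ gives

$$d^*=\frac{\bar F}{k_d^2/M+2k_d\sqrt{k_p/M}} .$$

A flat wall admits no whirling. Its role is taken by two motions that touch the wall in turn.

**Lemma 2.** *Consider a load-driven wrist of rated stroke $d$ in one DOF. Let $e$ and $f$ be smooth and periodic, with $|f|\le\bar F$. Suppose that $e\operatorname{sgn}f\ge d+\varepsilon$ wherever $f\ne0$, for some $\varepsilon>0$. Then there are two motions $(x,F)$ and $(x_d,F_d)$ that satisfy the contact conditions, with*

$$x-x_d=e,\qquad F=\max(f,0),\qquad F_d=\max(-f,0).$$

**Proof:** Put $w:=\Psi[F]$, $w_d:=\Psi[F_d]$ and $\Gamma:=e-(w-w_d)$. Then $\Gamma\ge\varepsilon$ where $F>0$, and $\Gamma\le-\varepsilon$ where $F_d>0$. Choose a smooth function $\beta(\Gamma)\ge\max(-\Gamma,0)$ with equality for $|\Gamma|\ge\varepsilon$. Define

$$g:=\beta(\Gamma),\qquad g_d:=g+\Gamma,\qquad x:=w-g,\qquad x_d:=w_d-g_d .$$

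Both gaps are nonnegative, $gF=g_dF_d=0$, and $x-x_d=e$. □

These motions are as smooth as the response of the wrist to smooth loads. We apply the lemma to the PD-controlled mass,

$$M\ddot e+k_d\dot e+k_pe=-f,\qquad k_p,k_d>0. \tag{16}$$

Start (16) at $(e,\dot e)=(1,0)$. Apply $f=ke$ until $e=0$, and then $f=0$ until $\dot e=0$. Let $\Lambda(k)$ be the final value of $|e|$, with $\Lambda(k):=0$ if $e$ never vanishes. This is the worst-case half turn of [1] for two modes with equal damping. Let $k^*$ be the unique solution of $\Lambda(k^*)=1$.

**Theorem 4.** *For (16) and a flat wall,*

$$\frac{\bar F}{3k^*}\le d^*\le\frac{\bar F}{k^*}.$$

*Every linear spring of stiffness $k<k^*$ achieves tracking.*

The proof is in Appendix B. Lemma 2 also gives a bound that involves no restriction on the gain.

**Corollary 2.** *Consider (13) with a load-driven wrist of rated stroke $d<\bar FT_s^2/(16M)$. Let the controller measure only $x$ and $F$, at the times $jT_s$. Suppose that it applies the nominal input $M\ddot x_d+F_d$ as long as all samples agree with the reference. Then some reference with $F_d\le\bar F$ is not tracked.*

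**Proof:** Solve $M\ddot e=-f$ with $e(0)=e(T_s)=0$, where $f=\bar F$ on $[T_s/4,3T_s/4]$ and $f=0$ elsewhere. On that interval, $e\ge\bar FT_s^2/(16M)$. Smooth $f$ symmetrically within its support, so that $e>d$ still holds there, and extend $e$ and $f$ antiperiodically.

Lemma 2 gives two motions under the same input $M\ddot x_d+F_d$. Their positions and forces agree at every sample. Both are therefore closed-loop solutions, and they do not converge to each other. □

### 5.4 Discussion

A massless spring-damper wrist obeys $b_t\dot w+k_tw=F$ and has rated stroke $\bar F/k_t$. By Theorem 4, it fails under PD control whenever $k_t>3k^*$, for every value of $b_t$. The model is positively homogeneous, so the failing profile can be scaled down to lie in any $\mathcal P(\ell)$. Rate bounds therefore do not help this wrist.

For the gains of Section 4, $k^*\approx3.25\cdot10^4$ N/m. A spring-damper wrist rated for 1 kN then needs more than 10 mm of stroke, and this grows in proportion to the load. The gas spring needs 4 mm at any load, for profiles that satisfy (4).

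The conclusion changes if the wall can pull. In the reduced model of [1], the force is $(k_t+b_t\frac d{dt})\max(x,0)$, which can be negative during retraction. The function $(k_t+b_ts)/(Ms^2+k_ds+k_p)$ has nonnegative real part on the imaginary axis once $b_t\ge k_tM/k_d$. The first half of the proof of Theorem 3 then gives tracking for every $k_t$. Under PD control, that model thus predicts that enough wrist damping allows an arbitrarily short stroke. Theorem 4 shows that this prediction depends on adhesion.

Some restrictions remain. Theorem 1 does not cover friction, curved walls or tip inertia. If the speed and force-rate bounds correspond to different lengths $\ell_1$ and $\ell_2$, our results place the smallest stroke only between $c\min\{\ell_1,\ell_2\}$ and $7\max\{\ell_1,\ell_2\}$. The exact constant in Theorem 4 is also not determined.

## 6 Conclusion

We have related the stroke of a compliant wrist to the feedback gain and to the profiles that can be tracked. For rate-limited profiles and flat, frictionless contacts, a massless gas spring gives global exponential tracking at all force levels and wall stiffnesses. In one DOF, with a single length scale and no preview, its stroke is optimal up to a constant among all wrists and gain-limited controllers. For profiles limited only in force, a linear spring is optimal among load-driven wrists in isotropic multi-axis contact. It is within a factor of three of optimal for a PD-controlled mass and a flat wall.

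## Appendix A. Proof of Theorem 2

**Normal form.** Measure time in units of $1/\Omega$, length in units of $a$, and contact forces in units of $M\Omega^2a/(1+k_f)$. In these units, put $\delta:=2d\le1/10$. We show that there are a continuous $z$ and a right-continuous $p$ of locally bounded variation with $z(0)=-1$, $p(0)=0$ and

$$\dot z=p+\eta,\qquad \dot p=F_d-F+v,\qquad |\eta|\le\delta,\qquad |v|\le|z|+|p|+2\delta, \tag{A.1}$$

$$|g-g_d+z|\le\delta. \tag{A.2}$$

For a massless wrist, take $z=e$, $p=\dot e$ and $\eta=0$. Then (A.2) follows from $g-g_d+e=w-w_d$.

For a wrist with inertia, let $z=e+\xi$ be the error of the center of mass, so that $|\xi|\le d$. Start the wrist in its nominal state. With normalized gains $K,B\in[0,1]$, momentum balance gives $\ddot z=F_d-F-Ke-B\dot e$. Put $p:=\dot z-B\xi$. Then (A.1) holds with $\eta=B\xi$ and $v=-K(z-\xi)-B(p+B\xi)$. Inequality (A.2) follows from $g-g_d+z=w-w_d+\xi$.

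Since $g\ge0$ and $F$ is supported where $g=0$, (A.2) implies

$$z\le g_d+\delta,\qquad F=0\ \text{ on }\{z<g_d-\delta\}. \tag{A.3}$$

**The tap.** *Hovering* means $g_d=2$ and $F_d=0$. Let $T:=1/200$, and fix a smooth *tap* on $[0,3T]$ that joins hovering smoothly at both ends. During the tap, $g_d=0$ on $[T,2T]$, and $F_d\ge0$ is supported in $(T,2T)$ with integral 17. Its derivatives define the constants $C_j$.

We claim that a tap that starts with $|z|=1$ and $|p|\le8$ ends with $|p|\ge8$.

On an initial subinterval of the tap, put $Q:=\sup|p|$ and $I:=\int|v|\,dt$. By (A.1),

$$|z-z(0)|\le0.015(Q+0.1),\qquad I\le0.02+0.016\,Q .$$

Consequently,

$$Q\le25+I\quad\Longrightarrow\quad Q<26,\quad I<\tfrac12,\quad |z-z(0)|<0.4. \tag{A.4}$$

Suppose that $z(0)=-1$. Until $z$ reaches $-1/2$, we have $F=0$ by (A.3), so $Q\le8+17+I$. By (A.4), $z$ never reaches $-1/2$ during the tap. Hence $p(3T)\ge-8+17-\frac12>8$.

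Suppose that $z(0)=1$, and assume that $p(3T)>-8$. Since $F\ge0$, integrating (A.1) forward from $0$ gives $p\le25+I$. Integrating backward from $3T$ gives $p\ge-25-I$. By (A.4), $z(T)>0.6$. This contradicts (A.3), because $g_d(T)=0$. So $p(3T)\le-8$, and the claim follows.

**The profile.** Start with a tap at $t=0$. After each tap, hover until the first time at which $|z|=1$ and $|p|\le8$, and then start the next tap. If there is no such time, hover forever.

By Assumption 3, appending a tap does not change the earlier motion. By (A.3), $p$ is continuous near $|z|=1$ during hovering. The construction therefore defines a single smooth profile on $[0,\infty)$, with the stated derivative bounds.

If there are infinitely many taps, then $|z|=1$ at arbitrarily large times. Otherwise, let $t_e$ be the end of the last tap, and assume that $|z|<1$ eventually. Let $t^*\ge t_e$ be the smallest time after which $|z|<1$. Then $|p(t^*)|\ge8$. This follows from the claim if $t^*=t_e$, and from the absence of another tap if $t^*>t_e$.

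After $t^*$ we have $F=F_d=0$. As long as $|p|\ge4$, the function $z$ is monotone and

$$\Big|\frac{dp}{dz}\Big|\le\frac{|p|+1.2}{|p|-0.1}<\frac32 .$$

Since $z$ travels a distance of at most 2, $|p|$ stays above 5 forever. This contradicts $|z|<1$.

In all cases, $|z|\ge1$ at arbitrarily large times. At those times, (A.2) gives $|g-g_d|\ge0.9$. □

## Appendix B. Proof of Theorem 4

Normalize $M=1$, and write $B=k_d$ and $K=k_p$. Put $\omega:=\sqrt{K+k}$ and $\zeta:=B/(2\omega)$. If $\zeta<1$, the swing that defines $\Lambda(k)$ reaches $e=0$ at time $t_0$ with speed $v_0$, where

$$\omega t_0=\frac{\pi/2+\arcsin\zeta}{\sqrt{1-\zeta^2}},\qquad v_0=\omega e^{-\theta/2},\qquad \theta:=Bt_0. \tag{B.1}$$

Let $v_1$ be the speed at $e=0$ that produces a free swing of amplitude 1. Then $\Lambda=v_0/v_1$. By (B.1), $\Lambda$ is continuous, strictly increasing where it is positive, and unbounded. Dissipation gives $\Lambda(0)<1$, so $k^*$ is well defined. Integrating (16) over the free swing gives $v_1>B$.

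**Upper bound.** For a spring of stiffness $k<k^*$, we have $f=\sigma(t)ke$ with $\sigma\in[0,1]$. After a turning point at $e=a>0$, the error decreases as long as it is positive. As a function of the distance traveled, $E:=\dot e^2/2$ satisfies

$$E'=(K+\sigma k)e-B\sqrt{2E}.$$

The right-hand side is nonincreasing in $E$. It is largest for $\sigma=1$ when $e>0$ and for $\sigma=0$ when $e<0$. By comparison, the next turning point has $|e|\le\Lambda(k)a$. So $e\to0$ if there are infinitely many turning points.

Otherwise, $e$ is eventually monotone and of one sign, say positive. Then $\frac d{dt}(\dot e+Be)\le-Ke$. If $\int e\,dt$ diverged, $\dot e$ would tend to $-\infty$, which is impossible. Hence $e\to0$ again.

**Lower bound.** Put $k=k^*$ and suppose that $d<\bar F/(3k)$. Rescale lengths and forces so that $d<1/2$ and $\bar F>3k/2$.

From $v_0=v_1>B$ we get $2\zeta e^{\theta/2}<1$. By (B.1), the left-hand side increases with $\zeta$, and it exceeds $1.08$ at $\zeta=0.3$. Therefore

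$$\zeta<0.3,\qquad \omega t_0<2,\qquad \theta<1.2 .$$

We compare two swings from $(1,0)$, parametrized by $u:=1-e\in[0,1]$. The first has $f_s=k(1-u)$, speed $v_s$ and elapsed time $\tau(u)$. The second has speed $v_p$, with $f_p=3k/2$ for $u<1/2$ and $f_p=0$ afterwards.

Put $\Delta:=(v_p^2-v_s^2)/2$. By comparison, $\Delta\ge0$ on $[0,1/2]$. While $\Delta\ge0$, we have $v_p-v_s\le\Delta/v_s$, and thus

$$\big(\Delta e^{B\tau}\big)'\ge(f_p-f_s)e^{B\tau}.$$

Since $v_s\le\omega$ and $\omega t_0<2$, we have $\theta u/2\le B\tau(u)\le\theta$. Hence, for $u\ge1/2$ and as long as $\Delta\ge0$,

$$\Delta e^{B\tau}\ge k\int_0^{1/2}\big(\tfrac12+r\big)\big(1+\tfrac{\theta r}2\big)\,dr-ke^\theta\int_{1/2}^1(1-r)\,dr=\frac k8\Big(3+\frac{5\theta}{12}-e^\theta\Big).$$

The last bracket is concave in $\theta$ and positive at $\theta=0$ and $\theta=1.2$. So $\Delta$ stays positive, and the second swing crosses $e=0$ with a speed greater than $v_1$.

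Let $v^\sharp$ be the speed at $e=1/2$ of the free swing that ends at $(-1,0)$. Start at $(1,0)$ and apply a constant force $f=\varphi$ until $e=1/2$. The speed reached is continuous in $\varphi$. It is less than $v^\sharp$ for $\varphi=0$, by dissipation. It is greater than $v^\sharp$ for $\varphi=3k/2$, by the previous paragraph.

Some $\varphi\in(0,3k/2)$ therefore takes $(1,0)$ exactly to $(-1,0)$. Antiperiodic extension gives a periodic solution of (16) with $|f|<\bar F$ and $e\operatorname{sgn}f\ge1/2$ wherever $f\ne0$.

Replace each pulse by a smooth one of no greater height, supported inside it and close to it in $L^1$. The impulse response of (16) decays exponentially, so the periodic response changes uniformly little. Since $d<1/2$, the hypothesis of Lemma 2 still holds. That lemma gives a reference and a closed-loop solution whose difference is periodic and nonzero. □
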